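# Depth Makes Transformers Trainable: A Sharp Threshold for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the depth at which a randomly initialized Transformer becomes trainable. For binary sequences of length $T$ and analytic activations such as GELU or tanh, the critical depth is $L^*=2\log T/\log\chi$, where $\chi$ is an explicit constant of the activation. The transition occurs within $O(\log\log T)$ layers. Above it, every dataset of polynomial size has a polynomially conditioned kernel matrix, and gradient descent fits arbitrary labels in polynomial time. Below it, gradient descent makes no progress on parity for a number of steps that is doubly exponential in the number of missing layers. This lower bound holds for the exact nonlinear dynamics at finite width, with arbitrary polynomial learning rates in the hidden layers. Since one layer already represents parity with polynomial width and weights, we obtain an exponential depth separation that is due to optimization alone. We prove a similar lower bound for fully connected networks.

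## 1 Introduction

Deep networks can express functions that shallow networks cannot (Eldan and Shamir, 2016; Telgarsky, 2016). Much less is known about whether depth helps gradient descent find a function that a shallow network can already express. Agarwal, Awasthi and Kale (2021) gave evidence that it does. They showed that, with normalized activations, the kernel matrix of a random fully connected network approaches the identity exponentially fast in the depth, so that deep networks train quickly. Their result is an upper bound on training time. It leaves open whether shallower networks are actually slow, since a network with a badly conditioned initial kernel may go on to learn better features. They also asked whether their theory extends to Transformers.

In this paper we answer both questions. Attention initially averages over a sequence, so changing one of its $T$ tokens moves the other representations by about $1/T$. Each block then multiplies this displacement by about $\sqrt\chi$. Once $\chi^{L/2}$ exceeds $T$, any two sequences are well separated. Before that point, the network is an analytic function of its tokens on a large complex neighborhood. Its correlation with parity is then so small that the weights do not move, and no features are learned.

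### 1.1 Our contributions

1. **Conditioning of Transformers.** We show that $L^*+O(\log\log(nT))$ layers make the kernel matrix of any $n$ distinguishable sequences polynomially conditioned. For normalized activations it converges to the identity exponentially fast (Theorem 1).

2. **A lower bound beyond the kernel regime.** We bound the correlation between parities and the features of a finite network, uniformly near the initialization (Theorem 2). We deduce that training stalls, without assuming gradient noise or laziness (Theorem 4).

3. **A sharp depth separation for optimization.** One layer represents parity. Gradient descent nevertheless needs $\exp(T^{2/3-o(1)})$ steps at depth $o(\log T)$ and any polynomial width $m\ge T$. It needs superpolynomially many steps at depth $L^*-C\log\log T$, and polynomially many at depth $L^*+C\log\log T$ (Theorem 5). The same threshold governs the fitting of arbitrary datasets (Corollary 6).

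4. **Extensions.** The threshold persists for weakly regularized minibatch SGD (Theorem 7). For the networks of Agarwal et al. (2021), logarithmic depth is necessary to avoid exponential training time (Theorem 8).

### 1.2 Related work

The closest works are Agarwal et al. (2021) and Panigrahi, Shetty and Goyal (2020). The latter shows that smooth activations can give shallow fully connected networks superpolynomially small kernel eigenvalues on low-dimensional data, and that depth repairs this. The link between analyticity and small gradients at high frequencies also underlies the frequency principle of Xu et al. (2020). We build on this idea. What we add is control of the whole training trajectory of a finite network for exponentially many steps, and matching bounds on the critical depth.

Safran and Lee (2022), Ren, Zhou and Ge (2023), Nichani, Damian and Lee (2023), and Ren, Wang and Lee (2026) prove separations in which gradient methods train the deeper network. In each case the shallower network fails because it cannot approximate the target. Arora, Cohen and Hazan (2018) study acceleration by depth in linear networks. To our knowledge, no earlier work gives a superpolynomial depth separation in the training time of finite nonlinear networks on a target that the shallow network represents efficiently.

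Transformers can represent parity but struggle to learn it (Chiang and Cholak, 2022). Hahn (2020) showed that one token has influence $O(1/T)$ at fixed depth, and Hahn and Rofin (2024) related sensitivity to sharp minima. Theorem 2 is a high-order version of Hahn's bound, with the correct dependence on depth. Standard lower bounds for parities use a hidden subset or a symmetry, together with noisy or inexact gradients (Shalev-Shwartz, Shamir and Shammah, 2017; Abbe and Boix-Adserà, 2022; Kim and Suzuki, 2025). Those arguments are insensitive to depth. Nachum and Yehudayoff (2020) learn symmetric functions from a specially designed initialization.

The constant $\chi$ is the expansion rate of Poole et al. (2016), which Xiao, Pennington and Schoenholz (2020) relate to conditioning. Infinite-width attention and the collapse of tokens are studied by Hron et al. (2020), Dong, Cordonnier and Loukas (2021), and Cowsik et al. (2024). We also use the view of attention as a function of a measure (Sander et al., 2022).

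## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $w\cdot w'=\sum_iw_iw'_i$, without conjugation for complex vectors. The constants $C,c>0$ depend only on the activation $\sigma$ and may change from line to line. We always assume that $T$ is sufficiently large.

We use the post-normalization block of Vaswani et al. (2017), with one head and width $m$. Let $\Pi(w)=w/\max(\|w\|,1/4)$. The floor only prevents division by zero, and either one-sided derivative may be used at its boundary. On input $x\in\{0,1\}^T$, set $h_t^0=\Pi\big((e_{x_t}+p_t)/\sqrt m\big)$, and for $l=1,\dots,L$ set

$$
\begin{aligned}
o_t^l&=\sum_{s=1}^T\operatorname{softmax}_s\Big(\tfrac1m\,Q_lh_t^{l-1}\cdot Q'_lh_s^{l-1}\Big)\,h_s^{l-1},\\
u_t^l&=\Pi\Big(h_t^{l-1}+\tfrac1{\sqrt m}V_lo_t^l\Big),\qquad
h_t^l=\Pi\Big(u_t^l+\tfrac1mU_l\,\sigma(W_lu_t^l)\Big).
\end{aligned}\tag{1}
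$$

The output is $f(x)=v\cdot\Phi_\theta(x)$, where $\Phi_\theta(x)=\frac1T\sum_th_t^L$. The vector $\theta$ collects the embeddings $e_0,e_1,p_t\in\mathbb R^m$ and all the $m\times m$ matrices. Its initial value $\theta_0$ has independent $\mathcal N(0,1)$ entries, and $v_0=0$. The zero readout and the scaling of the logits follow Yang et al. (2022).

The positional encodings $p_t$ may be omitted. Then $\Phi_\theta(x)$ depends only on the number of ones in $x$, and we call sequences with the same number of ones *equivalent*. With positional encodings, equivalent means equal. Unless we say otherwise, our results cover both cases.

For a distribution $\mathcal D$ on $\{0,1\}^T\times[-1,1]$, such as the empirical distribution of a dataset, the loss is $\mathcal L=\frac12\mathbb E_{\mathcal D}(f(x)-y)^2$. Thus

$$
\nabla_v\mathcal L=\Sigma_\theta v-g_\theta,\qquad \Sigma_\theta=\mathbb E_{\mathcal D}[\Phi_\theta\Phi_\theta^\top],\qquad g_\theta=\mathbb E_{\mathcal D}[y\,\Phi_\theta].\tag{2}
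$$

**Definition.** With $X\sim\mathcal N(0,1)$, the *expansion rate* and the *critical depth* are

$$
\chi=\frac{1+\mathbb E\,\sigma'(X)^2}{1+\mathbb E\,\sigma(X)^2},\qquad L^*=\frac{2\log T}{\log\chi}.
$$

We make two assumptions throughout.

**Assumption 1.** The activation $\sigma$ is not affine. It extends holomorphically to a strip $|\operatorname{Im}z|<b$ on which $\sigma'$ and $\sigma''$ are bounded. On the real line, $\sigma''(z)=O(1/|z|)$.

**Assumption 2.** $1<\chi<5/4$.

Following Agarwal et al. (2021), call $\sigma$ *normalized* if $\sigma(X)$ has mean zero and variance one. By the Gaussian Poincaré inequality, a non-affine normalized activation has $\chi>1$. The following activations satisfy both assumptions (values are rounded).

| Activation | GELU | tanh | normalized GELU | normalized tanh |
|---|---|---|---|---|
| $\chi$ | 1.021 | 1.050 | 1.159 | 1.089 |
| $L^*/\log T$ | 94 | 41 | 13.5 | 23.5 |

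## 3 Main results on conditioning of Transformer features

### 3.1 Above the critical depth

For sequences $x^1,\dots,x^n$, let $\bar K$ be the limit as $m\to\infty$ of the Gram matrix of the vectors $\Phi_{\theta_0}(x^i)$.

**Theorem 1.** *Let $x^1,\dots,x^n$ be pairwise inequivalent.*

1. *If $L\ge L^*+C\log\log(nT)$, then $\lambda_{\min}(\bar K)\ge(nT)^{-C}$.*
2. *If $\sigma$ is normalized and $L\ge L^*$, then $\|\bar K-I\|\le Cn\,e^{-c(L-L^*)}$.*

The scalar recursion used for fully connected networks is not available, because attention can bring two tokens closer together. In Appendix B we instead follow one linear functional that separates all tokens of one sequence from all tokens of another. Attention cannot reduce its margin. The tokens within a sequence collapse, and this lets the nonlinearity enlarge the margin at the full rate $\sqrt\chi$.

### 3.2 Below the critical depth

We say that $\mathcal D$ *contains a $k$-bit parity* if there is a set $J$ of $k\ge1$ positions with the following property. Given the bits outside $J$, the bits in $J$ are uniform, and $\mathbb E[y\mid x]$ is a constant multiple of $\prod_{t\in J}(2x_t-1)$.

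**Theorem 2.** *Suppose that $\mathcal D$ contains a $k$-bit parity, that $L\le L^*$, and that $m\ge Ck\log^3(mT)$. Let*

$$
R=\frac{c\,\chi^{(L^*-L)/2}}{\big(k\log(mT)\big)^{3/2}}.
$$

*With probability at least $1-2/T$, every $\theta$ with $\|\theta-\theta_0\|\le T^{-C}$ satisfies $\|g_\theta\|\le5R^{-k}$.*

In the proof (Appendix C), we replace the $k$ bits by complex variables. We show that the finite random network is bounded and holomorphic on a polydisc of radius $R$.

## 4 Implications for optimization

All proofs for this section are in Appendix D.

### 4.1 Training deep Transformers

**Theorem 3.** *Let $\mathcal D$ be supported on $n\ge2$ equivalence classes, with the label determined by the class. Let $\epsilon\in(0,1/2)$ and $m\ge(2^LnT/\epsilon)^C$. With probability at least $1-1/T$, gradient descent on all weights behaves as follows.*

1. *If $L\ge L^*+C\log\log(nT)$, then step size $1$ gives $\mathcal L\le\epsilon$ within $(nT)^C/\epsilon$ steps.*
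2. *If $\sigma$ is normalized, the classes have equal mass, and $L\ge L^*+C\log n$, then step size $n$ gives $\mathcal L\le\epsilon$ within $O(\log(1/\epsilon))$ steps.*

### 4.2 Training shallow Transformers

Our lower bound allows more general training rules. Call a run *$N$-admissible* if at every step $\tau$

$$
v_{\tau+1}=v_\tau-\eta_\tau\nabla_v\mathcal L_\tau,\qquad 0\le\eta_\tau\le\min\big(N,\,2/\|\Sigma_{\theta_\tau}\|\big),\qquad
\|\theta_{\tau+1}-\theta_\tau\|\le N\max_{\tau'\le\tau}\|\nabla_\theta\mathcal L_{\tau'}\|.
$$

The quantity $2/\|\Sigma_\theta\|\ge2$ is the usual stability limit for the readout. When $N$ is superpolynomial, the last condition allows any polynomially bounded layerwise learning rates, including those used for feature learning. It also allows momentum in the hidden layers, or Adam with inverse polynomial damping.

**Theorem 4.** *In the setting of Theorem 2, let $1\le N\le T^{-C}R^{k/4}$. With probability at least $1-2/T$, every $N$-admissible run satisfies $\max_x|f(x)|\le N^{-2}$ during its first $N$ steps.*

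### 4.3 The depth threshold

We can now state our main result. In the *parity problem*, $x$ is uniform on $\{0,1\}^T$ and $y=(-1)^{x_1+\dots+x_T}$.

**Theorem 5.** *Consider the parity problem and the network (1) without positional encodings. Let $\epsilon\in(0,1/2)$.*

1. *For every $L\ge1$ and $m\ge3T+3$, some weights of magnitude $\operatorname{poly}(m/\epsilon)$ give $|f(x)-y|\le\epsilon$ for all $x$.*
2. *Let $L\le L^*-C\log\log T$ and $\log^5T\le m\le\operatorname{poly}(T)$. For some*
$$
N=\exp\Big(\Omega\Big(\min\Big\{\frac{\chi^{(L^*-L)/3}}{\log T},\ \frac m{\log^3T}\Big\}\Big)\Big)=T^{\omega(1)},
$$
*with probability at least $1-2/T$, every $N$-admissible run has $\mathcal L\ge\frac12-N^{-2}$ for $N$ steps.*
3. *Let $L^*+C\log\log T\le L=O(\log T)$, and let $m$ be a sufficiently large polynomial in $T/\epsilon$. With probability at least $1-1/T$, gradient descent with step size $1$ reaches $\mathcal L\le\epsilon$ within $T^C/\epsilon$ steps.*

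Parts 1 and 2 also hold with positional encodings. In that case the same threshold governs the ability to fit arbitrary data.

**Corollary 6.** *Use positional encodings, and let $L=O(\log T)$. Each of the following holds with probability $1-O(1/T)$.*

1. *If $L\ge L^*+C\log\log T$, gradient descent fits any given labels on $\operatorname{poly}(T)$ distinct sequences to loss $\epsilon$, with width and time $\operatorname{poly}(T/\epsilon)$.*
2. *There is a dataset of at most $T$ sequences with labels $\pm1$ on which, for $L\le L^*-C\log\log T$ and $\log^5T\le m\le\operatorname{poly}(T)$, the conclusion of Theorem 4 holds with $N=T^{\Omega(\log\log T)}$. If $L\le0.99L^*$, it holds with $N=T^{\Omega(\log T)}$.*

### 4.4 Extension to stochastic gradients

Sampling noise is much larger than the gradients in Theorem 2. A weak penalty prevents this noise from accumulating.

**Theorem 7.** *In Theorem 5, let $m$ and $1/\epsilon$ be polynomial in $T$. Run SGD with step size $1$ and fresh batches of size $B\ge T^{5a}$ on $\mathcal L+\frac\lambda2(\|v\|^2+\|\theta-\theta_0\|^2)$, where $\lambda=T^{-a}$ and $a$ is any sufficiently large constant. With probability $1-O(1/T)$, part 3 remains true. Under the hypotheses of part 2, with the same probability, $\max_x|f(x)|\le1/T$ for $e^T$ steps.*

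### 4.5 Extension to fully connected networks

Consider the architecture of Agarwal et al. (2021): $h^0=x$, $h^l=\sigma(W_lh^{l-1})/\sqrt m$ and $\Phi_\theta=h^L$, initialized as above. For even $n$, take

$$
x^i=\tfrac1{\sqrt2}\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n,\ 1\big),\qquad y^i=(-1)^i,\qquad i=1,\dots,n.
$$

These points satisfy their separation assumption with $\delta=\sin^2(\pi/n)$. For normalized tanh, their theorem on training the top layer gives $O(\log(1/\epsilon))$ steps at depth $O(\log n)$ and polynomial width.

**Theorem 8.** *Let $\sigma$ satisfy Assumption 1, and let $n$ be large, $L\le c\log n$ and $C\log n\le m\le\exp(n^{1/4})$. Set $N=e^{\sqrt n/9}$. With probability at least $1-1/n$, every $N$-admissible run has $\max_i|f(x^i)|\le N^{-2}$ for $N$ steps.*

## 5 Conclusions and Future Directions

A few layers around the critical depth separate polynomial from superpolynomial training time, although the target is representable at every depth. Normalizing GELU lowers this depth by a factor of about seven.

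Our results have several limits. The upper bound works in the lazy regime (Chizat, Oyallon and Bach, 2019) and needs a large polynomial width. The lower bound needs an analytic activation, which excludes ReLU, and an initialization whose scale does not grow with $T$. It does not cover a random readout, unstable readout steps, or unregularized SGD. It would be interesting to know whether any of these last three can substitute for depth. Finding the critical depth for causal attention, and for logits scaled by $1/\sqrt m$, also remains open.

## Appendix A. Estimates at Finite Width

Let $\hat\sigma(\rho)=\mathbb E[\sigma(X)\sigma(X')]$ for standard normals with correlation $\rho$. Its power series has the squared Hermite coefficients of $\sigma$ as coefficients, and $\hat\sigma'=\widehat{\sigma'}$ (Daniely, Frostig and Singer, 2016). Define

$$
\phi(\rho)=\frac{\rho+\hat\sigma(\rho)}{1+\hat\sigma(1)}=\sum_{i\ge0}\phi_i\rho^i .
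$$

Then $\phi_i\ge0$, $\phi(1)=1$, $\phi_1>0$, $\phi'(1)=\chi$ and $\phi''(1)<\infty$. In particular, $\phi$ is $\chi$-Lipschitz on $[-1,1]$. Fix a constant $\omega\in(4\chi/5,1)$.

**Concentration.** Let $G,G'$ be independent $m\times m$ standard Gaussian matrices. Fix real vectors $w,w',d,d'$, unit vectors $u,u'$, and $\beta\in(0,1)$. By Bernstein's inequality (Vershynin, 2018), each of the following fails with probability at most $Ce^{-c\beta^2m}$.

- (G1) $|Gw\cdot G'd|\le\beta m\|w\|\|d\|$.
- (G2) $\big|(w+\frac{Gd}{\sqrt m})\cdot(w'+\frac{Gd'}{\sqrt m})-w\cdot w'-d\cdot d'\big|\le\beta\|(w,d)\|\,\|(w',d')\|$.
- (G3) $|\frac1m\sigma(Gu)\cdot\sigma(Gu')-\hat\sigma(u\cdot u')|\le\beta$.
- (G4) If $d\perp u$, then $\frac1m\|\sigma'(Gu)\odot Gd\|^2\le(\mathbb E\sigma'(X)^2+\beta)\|d\|^2$, where $\odot$ is the entrywise product.

We also use the Gaussian tail bound:

- (G5) $\|Gd\|_\infty\le r\|d\|$ fails with probability at most $2me^{-r^2/2}$.

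For complex vectors we apply these bounds to the real and imaginary parts. We reveal the weight matrices in their order in (1), so each is independent of the vectors to which it is applied. Let $\mathcal E$ be the event that all of them have norm at most $3\sqrt m$. It fails with probability at most $10Le^{-m/2}$.

**The network as a function of a measure.** Let $\mathcal A=\{0,1\}\times[T]$, and let $\mu\in\mathbb R^{\mathcal A}$ be a probability vector. We run (1) with one token $h_a$ for each $a\in\mathcal A$, using the attention weights

$$
\frac{\mu_{a'}\exp(z_{aa'})}{\sum_{a''}\mu_{a''}\exp(z_{aa''})},\qquad z_{aa'}=\tfrac1m\,Qh_a\cdot Q'h_{a'}.\tag{3}
$$

Write $\bar h^l=\sum_a\mu_ah_a^l$ and $q_l=\|\bar h^l\|^2$. If $\mu=\mu_x$ gives mass $1/T$ to each pair $(x_t,t)$, then $\bar h^L=\Phi_\theta(x)$.

**Lemma 9.** *Fix $n$ probability vectors and $\beta\le c$. Except with probability $CL(nT)^2e^{-c\beta^2m}$, the following hold at $\theta_0$ for all of them.*

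1. *All logits are at most $\beta$ in absolute value, and all arguments of $\Pi$ have norm in $[3/4,C]$.*
2. *The two arguments of $\Pi$ in block $l+1$ have squared norms $1+q_l\pm C\beta$ and $1+\hat\sigma(1)\pm C\beta$.*
3. *For any two of the vectors, possibly equal, with primes marking the second,*
$$
h_a^{l+1}\cdot h'^{\,l+1}_{a'}=\phi\left(\frac{h_a^l\cdot h'^{\,l}_{a'}+\bar h^l\cdot\bar h'^{\,l}}{\sqrt{(1+q_l)(1+q'_l)}}\right)\pm C\beta.\tag{4}
$$
4. *Inner products at layer $0$ are within $C\beta$ of those given by orthonormal vectors $e_0/\sqrt m$, $e_1/\sqrt m$, $p_t/\sqrt m$.*

**Proof.** Part 4 follows from (G2). In each block, (G1) bounds the logits, so every attention output is within $C\beta$ of $\bar h^l$. Now apply (G2) to $V$, (G3) to $W$, and (G2) to $U$ with $d=\sigma(Wu)/\sqrt m$. Divide by the norms, and take a union bound over pairs of tokens and over blocks. ∎

The recursion (4) is $C$-Lipschitz in the maximum norm on inner products. On the event of Lemma 9, the finite-width kernel matrix is therefore entrywise within $C^L\beta$ of $\bar K$.

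**Lemma 10.** *On $\mathcal E$, for every $x$, the map $\theta\mapsto\Phi_\theta(x)$ is $(C^L/\sqrt m)$-Lipschitz on the ball $\|\theta-\theta_0\|\le\sqrt m$.*

**Proof.** Express (1) in terms of $\theta/\sqrt m$. All matrices then have norm at most $4$, and all tokens have norm at most $1$. The map $\Pi$ is $4$-Lipschitz. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The map $w\mapsto\sigma(\sqrt m\,w)/\sqrt m$ is $C$-Lipschitz and has norm $|\sigma(0)|$ at zero. Hence each block is $C$-Lipschitz in its rescaled weights and in its tokens, where tokens are measured by their largest change. Compose the blocks. ∎

## Appendix B. Conditioning Analysis

We realize the limiting inner products by unit vectors in Hilbert spaces, and keep the same names for them. With orthonormal $e_0,e_1,p_1,\dots,p_T$, let $h_t^0=(e_{x_t}+p_t)/\sqrt2$, or $h_t^0=e_{x_t}$ without positional encodings. By (4), we may take

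$$
u_t^{l+1}=\frac{h_t^l\oplus\bar h^l}{\sqrt{1+q_l}},\qquad h_t^l=\Psi(u_t^l),\qquad\Psi(u)=\bigoplus_{i\ge0}\sqrt{\phi_i}\,u^{\otimes i}.\tag{5}
$$

All inner products between tokens are nonnegative. Since $\sigma$ is not affine, we can fix $j\ge2$ with $\phi_j>0$.

**Lemma 11 (Collapse lemma).** *Within one sequence, $h_t^l\cdot h_s^l\ge1-\omega^l$ and $u_t^{l+1}\cdot u_s^{l+1}\ge1-\omega^l$.*

**Proof.** The squared frequencies of the two bits sum to at least $1/2$, so $q_0\ge1/4$. Consider two tokens with inner product $\rho$. Attention divides $1-\rho$ by $1+q_l$, and $\Psi$ multiplies it by at most $\chi$. If $q_l\ge1/4$, the combined factor is at most $\omega$. Since $q_l$ is the average of these inner products, it follows that $q_{l+1}\ge q_l$. Induction completes the proof. ∎

**Lemma 12 (Margin lemma).** *For inequivalent $x,x'$, let*

$$
\gamma_l=\max\Big\{\min_t\,w\cdot u_t^l(x)\ :\ \|w\|\le1,\ \ w\perp u_s^l(x')\text{ for all }s\Big\}.
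$$

*Then $\gamma_l^{-2}\le C(1+T^2\chi^{-l})$ for all $l\ge2$.*

**Proof.** *Initial margin.* List the distinct possible values of a token at layer $0$. The Gram matrix of their $j$-th tensor powers is at least $I/2$. Without positional encodings it equals $I$. With them it equals $2^{-j}(A+A'+(2^j-2)I)$, where $A,A'\succeq0$ indicate equality of bits and of positions.

Let $\nu\ne\nu'$ be the frequencies of these values in $x$ and $x'$. Some coordinate of $\nu-\nu'$ is at least $1/T$, and another is at most $-1/T$. Considering $\lambda\le1$ and $\lambda\ge1$ separately gives $\|\nu-\lambda\nu'\|\ge1/T$ for all real $\lambda$.

By (5), one orthogonal component of $\bar h^1(x)$ is

$$
\sqrt{\phi_j}\,(1+q_0)^{-j/2}\,\frac1T\sum_t(h_t^0)^{\otimes j}.
$$

Hence $\bar h^1(x)$ is at distance at least $c/T$ from the line spanned by $\bar h^1(x')$. Choose a unit vector $w_0\perp\bar h^1(x')$ with $w_0\cdot\bar h^1(x)\ge c/T$. The vector $0\oplus w_0$ shows that $\gamma_2\ge c/T$.

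*The nonlinearity.* Let $w$ attain $\gamma_l$, and let $u_*$ be a token of $x$ with $w\cdot u_*=\gamma_l$. Define

$$
w^+=\bigoplus_{i\ge1}\sqrt{\phi_i}\sum_{r=1}^iu_*^{\otimes(r-1)}\otimes w\otimes u_*^{\otimes(i-r)}.
$$

Expanding the inner products gives

$$
\|w^+\|^2\le\chi+\phi''(1)\gamma_l^2,\qquad w^+\cdot\Psi(u)=\phi'(u_*\cdot u)\,(w\cdot u).
$$

So $w^+$ is orthogonal to every $h_s^l(x')$. By Lemma 11, its inner product with every $h_t^l(x)$ is at least $\phi'(1-\omega^{l-1})\gamma_l$.

*Attention.* Replace $w^+$ by $(w^+\oplus w^+)/\sqrt2$. This preserves the norm and the orthogonality. It also preserves the lower bound on the inner products, because $\bar h^l$ is an average of tokens and $q_l\le1$. Therefore

$$
\gamma_{l+1}^{-2}\le A_l^2\left(\frac{\gamma_l^{-2}}\chi+\frac{\phi''(1)}{\chi^2}\right),\qquad 1\le A_l:=\frac\chi{\phi'(1-\omega^{l-1})}\le1+\frac{\phi''(1)}{\phi_1}\,\omega^{l-1}.
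$$

The product of the $A_l$ is bounded and $\chi>1$. Iterating proves the lemma. ∎

**Proof of Theorem 1.** For $l\ge L^*$, Lemma 12 gives $\gamma_l\ge c$. So there is a constant $\rho_*\in(0,1)$ such that all inequivalent $x,x'$ satisfy

$$
u_t^l(x)\cdot u_s^l(x')\le\rho_*,\qquad h_t^l(x)\cdot h_s^l(x')\le\phi(\rho_*)<1.\tag{6}
$$

For part 1, take the least $r$ with $\phi(\rho_*)^{j^r}\le1/(2nT)$. Then $j^r\le C\log(nT)$, and $l:=L-r\ge L^*$. By (5), one orthogonal component of $h_t^{l+1}$ is $\sqrt{\phi_j}(1+q_l)^{-j/2}(h_t^l)^{\otimes j}$. Iterating $r$ times shows that a fixed orthogonal projection maps $\bar h^L(x)$ to $E(x)z(x)$, where

$$
z(x)=\frac1T\sum_th_t^l(x)^{\otimes j^r},\qquad E(x)\ge e^{-Cj^r}\ge(nT)^{-C}.
$$

The Gram matrix of the $z(x^i)$ has diagonal entries at least $1/T$. By (6), its other entries lie in $[0,1/(2nT)]$. Its least eigenvalue is therefore at least $1/(2T)$. Projection can only decrease a Gram matrix in the semidefinite order, which proves part 1.

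For part 2 we have $\phi(0)=0$. By strict convexity, $\phi(\rho)\le\vartheta\rho$ on $[0,\rho_*]$, where $\vartheta=\phi(\rho_*)/\rho_*<1$. Let $H_l$ be the largest inner product between layer-$l$ tokens of two different sequences in the dataset. For $l\ge L^*$, equations (5) and (6) and Lemma 11 give

$$
H_{l+1}\le\frac{\vartheta H_l}{1-\omega^l/2}.
$$

Thus the off-diagonal entries of $\bar K$ are at most $C\vartheta^{L-L^*}$. Its diagonal entries lie in $[1-\omega^L,1]$. Bounding the row sums of $\bar K-I$ finishes the proof. ∎

## Appendix C. Analysis Below the Critical Depth

Throughout this appendix $L\le L^*$, so $C^L$ is at most a fixed power of $T$.

We now allow complex $\mu$ in (3), with $\sum_a\mu_a=1$ and $\|\mu\|_1\le2$. We use $\Pi(w)=w/\sqrt{w\cdot w}$ with the principal square root. Call the evaluation at $(\theta,\mu)$ *regular* or *valid* if the corresponding bounds hold throughout the network.

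| | logits | arguments $w$ of $\Pi$ | arguments $z$ of $\sigma$ |
|---|---|---|---|
| regular | modulus $\le1/20$ | $\lVert\operatorname{Re}w\rVert\ge1/2$, $\lVert\operatorname{Im}w\rVert\le1/10$ | $\lvert\operatorname{Im}z\rvert\le b/2$ |
| valid | modulus $<1/10$ | $\lVert\operatorname{Re}w\rVert>2/5$, $\lVert\operatorname{Im}w\rVert<1/5$ | $\lvert\operatorname{Im}z\rvert<b$ |

In a valid evaluation, the denominators in (3) are within $1/4$ of one, and $\operatorname{Re}(w\cdot w)\ge\frac34\|\operatorname{Re}w\|^2$. Hence every operation is holomorphic, every token has norm at most $2$, and $\Pi$ has bounded first and second derivatives. For real data, a valid evaluation agrees with (1).

**Lemma 13.** *Assume $\mathcal E$, and suppose that the evaluation at $(\theta_0,\mu)$ is regular. If $\|\theta-\theta_0\|+\sqrt m\,\|\mu'-\mu\|_1\le T^{-C}$, then the evaluation at $(\theta,\mu')$ is valid.*

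**Proof.** Let $\zeta=\|\theta-\theta_0\|/\sqrt m+\|\mu'-\mu\|_1$. Compare the two evaluations one operation at a time, with the rescaling of Lemma 10. While the changes are smaller than the gaps in the table, the segment joining the two inputs of an operation lies in its valid domain. There the operation has derivative at most $C$. By induction, tokens, logits and arguments of $\Pi$ change by at most $C^L\zeta$. Arguments of $\sigma$ change by at most $C^L\sqrt m\,\zeta$. Both bounds are smaller than the gaps, which closes the induction. ∎

The next lemma shows that complex perturbations grow at rate at most $\sqrt\chi$. A bound through the norms of the matrices would lose both this constant and a factor $\sqrt m$.

**Lemma 14 (Complex expansion lemma).** *Let $\beta=1/\log T$ and $r\ge1$. Fix a probability vector $\mu^0$ and a complex $\mu$ with $\|\mu-\mu^0\|_1\le\alpha$, where $\alpha r\chi^{L/2}\le c\beta$. The evaluation at $(\theta_0,\mu)$ is regular except with probability*

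$$
CLT^2\big(e^{-c\beta^2m}+me^{-r^2/2}\big).
$$

**Proof.** Plain symbols refer to $\mu^0$, and tildes refer to $\mu$. Apply Lemma 9 to $\mu^0$. Averaging (4) gives

$$
1-q_{l+1}\le\chi\,\frac{1-q_l}{1+q_l}+C\beta,\qquad q_0\ge\tfrac14-C\beta.
$$

Since $\chi/\omega-1<1/4$, induction gives $q_l\ge\chi/\omega-1$ and

$$
1-q_l\le\omega^l+C\beta.\tag{7}
$$

Let $\Delta_l=\max_a\|\tilde h_a^l-h_a^l\|$, so that $\Delta_0=0$. We prove by induction that each block is regular and that

$$
\Delta_{l+1}\le\sqrt\chi\,(1+C\beta)(1+\omega^l)(\Delta_l+C\alpha).\tag{8}
$$

Because $\beta L\le C$, the earlier instances of (8) imply $\Delta_l\le C\alpha\chi^{l/2}$. Taking $c$ small, we may thus assume that $r(\Delta_l+\alpha)$ is a sufficiently small multiple of $\beta$.

At a real point $w$, the derivative of $\Pi$ is an orthogonal projection divided by $\|w\|$. So if $3/4\le\|w\|\le C$ and $\|d\|\le\beta$, then $w+d$ is a regular argument and

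$$
\|\Pi(w+d)-\Pi(w)\|\le(1+C\beta)\,\|d\|/\|w\|.\tag{9}
$$

*Attention.* By (G1) and bilinearity, each logit changes by at most $C\beta\Delta_l$, so the logits are regular. Each row of attention weights then changes by at most $C(\alpha+\beta\Delta_l)$ in $\ell_1$. The unperturbed rows are probability vectors, so

$$
\|\tilde o_a-o_a\|\le(1+C\beta)\Delta_l+C\alpha.
$$

By (G2), the argument of $\Pi$ changes by at most $\sqrt2(1+C\beta)(\Delta_l+C\alpha)$. Its unperturbed squared norm is $1+q_l\pm C\beta$. We have $\sqrt{2/(1+q)}\le2-q$ on $[0,1]$, so (7) and (9) give

$$
\|\tilde u_a-u_a\|\le(1+C\beta)(1+\omega^l)(\Delta_l+C\alpha).\tag{10}
$$

*The nonlinearity.* Fix $a$, and write $u=u_a$ and $d=\tilde u_a-u_a$. By (G5), $\|Wd\|_\infty\le2r\|d\|\le\beta$. So the arguments of $\sigma$ are regular. Taylor's theorem and (G2) give

$$
\big\|\sigma(W\tilde u)-\sigma(Wu)-\sigma'(Wu)\odot Wd\big\|\le C\beta\|Wd\|\le C\beta\sqrt m\,\|d\|.
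$$

From $\tilde u\cdot\tilde u=u\cdot u=1$ we get $|u\cdot d|=|d\cdot d|/2\le\beta\|d\|$. The component of $d$ along $u$ therefore contributes at most $C\beta\sqrt m\|d\|$ to the linear term. Applying (G4) to the orthogonal component yields

$$
\tfrac1m\|\sigma(W\tilde u)-\sigma(Wu)\|^2\le\big(\mathbb E\sigma'(X)^2+C\beta\big)\|d\|^2.
$$

By (G2) applied to $U$, the change in the next argument of $\Pi$ has squared norm at most $(1+C\beta)(1+\mathbb E\sigma'(X)^2)\|d\|^2$. The unperturbed argument has squared norm $1+\mathbb E\sigma(X)^2\pm C\beta$. Now (9) and (10) give (8).

We used $O(T^2)$ concentration bounds in each block, which gives the stated probability. ∎

**Proof of Theorem 2.** We may assume $R>1$, and we have $R\le T$. Fix the bits outside $J$, and let $\mu^0$ be the average of $\mu_x$ over the resulting subcube. For $z\in\mathbb C^J$ define

$$
\mu(z)=\mu^0+\frac1{2T}\sum_{t\in J}z_t\big(\delta_{(1,t)}-\delta_{(0,t)}\big).
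$$

Then $\mu(\xi)=\mu_x$ when $\xi_t=2x_t-1$. On the polydisc $\|z\|_\infty\le R$ we have $\|\mu(z)-\mu^0\|_1\le\alpha:=kR/T$.

Let $M=\log(mT)$. The polydisc has a net of mesh $T^{-C}/\sqrt m$ with at most $e^{CkM}$ points. Apply Lemma 14 at each of them, with $r=C'\sqrt{kM}$ and $C'$ large. Its hypothesis holds by the definition of $R$, because $\chi^{L^*/2}=T$. Call the subcube *good* if all these evaluations are regular. The assumption on $m$ makes $\beta^2m$ a large multiple of $kM$. So the subcube is good except with probability $T^{-2k}$.

Assume $\mathcal E$, let the subcube be good, and let $\|\theta-\theta_0\|\le T^{-C}$. By Lemma 13, the function $F(z)=\bar h^L(\theta,\mu(z))$ is holomorphic on the polydisc, and $\|F\|\le4$ there. For uniform $\xi\in\{\pm1\}^J$ and a complex number $\zeta$, put

$$
H(\zeta)=\mathbb E_\xi\Big[F(\zeta\xi)\prod_{t\in J}\xi_t\Big].
$$

A monomial of degree less than $k$ omits some variable, so it averages to zero in this expression. Thus $H$ vanishes to order $k$ at the origin. The maximum principle for $H(\zeta)/\zeta^k$ on $|\zeta|\le R$ gives $\|H(1)\|\le4R^{-k}$. The conditional mean of $y\Phi_\theta$ on the subcube is $H(1)$ times a number in $[-1,1]$.

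By Fubini's theorem and Markov's inequality, with probability at least $1-T^{-k}$ the subcubes that are not good have $\mathcal D$-mass at most $T^{-k}$. On them $\|y\Phi_\theta\|\le1$. Hence $\|g_\theta\|\le4R^{-k}+T^{-k}\le5R^{-k}$. Including $\mathcal E$, the failure probability is at most $2/T$. ∎

## Appendix D. Optimization Proofs

### D.1 Upper bound

**Proof of Theorem 3.** Assume $\mathcal E$, and apply Lemma 9 with $\beta=m^{-1/4}$ to one representative of each class. The finite-width Gram matrix $K$ satisfies $\|K-\bar K\|\le nC^Lm^{-1/4}$. By Theorem 1, we have $\lambda_{\min}(K)\ge(nT)^{-C}$ in part 1, and $\|K-I\|\le1/2$ in part 2. In both parts the step size $\eta$ satisfies $\eta\|\Sigma_{\theta_0}\|\le3/2$.

First freeze $\theta=\theta_0$, and call the resulting iterates $\hat v_\tau$. In part 1 there is an interpolating readout $v^*$ with $\|v^*\|^2\le n/\lambda_{\min}(K)$. The loss after $\tau$ steps is

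$$
\tfrac12\big\|\Sigma_{\theta_0}^{1/2}(I-\Sigma_{\theta_0})^\tau v^*\big\|^2\le\frac{\|v^*\|^2}{2\tau}.
$$

In part 2, each step multiplies the residual vector by $I-K$. In both cases the frozen run reaches loss $\epsilon/2$ after a number $S$ of steps that obeys the stated bound.

Now train all weights, and set $P=\eta S$. We claim that for $\tau\le S$,

$$
\|v_\tau\|\le\eta\tau,\qquad\max_x\|\Phi_{\theta_\tau}(x)-\Phi_{\theta_0}(x)\|\le\zeta:=C^LP^3/m.
$$

Suppose this holds up to step $\tau$. Then $\eta\|\Sigma_{\theta_\tau}\|\le3/2+2\eta\zeta\le2$, so (2) gives $\|v_{\tau+1}\|\le\|v_\tau\|+\eta$. By Lemma 10, every hidden gradient so far has norm at most $2P^2C^L/\sqrt m$. The hidden weights have therefore moved by at most $2P^3C^L/\sqrt m\le\sqrt m$. A second use of Lemma 10 closes the induction.

Subtracting the two recursions for the readout gives $\|v_{\tau+1}-\hat v_{\tau+1}\|\le\|v_\tau-\hat v_\tau\|+3\eta\zeta P$. So the final outputs differ by at most $4\zeta P^2$ on every input. This is at most $\epsilon/4$ by the choice of $m$, and hence $\mathcal L\le\epsilon$. ∎

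### D.2 Lower bound

**Lemma 15.** *Let $f=v\cdot\Phi_\theta$ be any model with $v_0=0$, and let $A,N\ge1$. Suppose that on the ball $\|\theta-\theta_0\|\le1/A$, the features have norm at most $A$, are $A$-Lipschitz in $\theta$, and satisfy $\|g_\theta\|\le\varepsilon$. If $2A^2N^4\varepsilon\le1$, then every $N$-admissible run has $|f|\le N^{-2}$ for $N$ steps.*

**Proof.** Suppose that the hidden weights have stayed in the ball so far. By (2),

$$
v_{\tau+1}=(I-\eta_\tau\Sigma_{\theta_\tau})v_\tau+\eta_\tau g_{\theta_\tau},
$$

and the matrix in this formula has norm at most one. Hence $\|v_\tau\|\le N^2\varepsilon$ for $\tau\le N$, and $|f|\le AN^2\varepsilon\le N^{-2}$. The hidden gradients then have norm at most $2AN^2\varepsilon$. In at most $N$ steps, they move $\theta$ by at most $2AN^4\varepsilon\le1/A$. So the next iterate also lies in the ball. ∎

**Proof of Theorem 4.** The event in the proof of Theorem 2 includes $\mathcal E$. On it, Lemma 10 lets us apply Lemma 15 with $A=T^C$ and $\varepsilon=5R^{-k}$. ∎

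### D.3 The threshold

**Proof of Theorem 5.** Part 3 is Theorem 3 with $n=T+1$.

For part 2, choose $C$ so that $\Gamma:=\chi^{(L^*-L)/2}\ge\log^4T$. The parity problem contains a $k$-bit parity for every $k\le T$. With $M=\log(mT)$, take

$$
k=\big\lfloor c'\min(\Gamma^{2/3}/M,\ m/M^3)\big\rfloor.
$$

If $c'$ is small, Theorem 4 applies with $R\ge e$. Since $k=\Omega(\log^{5/3}T)$, we obtain $N=e^{\Omega(k)}$. Finally, $|f|\le N^{-2}$ implies $\mathcal L\ge\frac12-N^{-2}$.

For part 1, let $a_0,\dots,a_4$ be orthonormal. Set $e_0=\sqrt m\,a_0$ and $e_1=\sqrt m\,a_1$, and set any positional encodings to zero. In the first block take $Q=0$ and $V=\sqrt m(a_2a_0^\top+a_3a_1^\top)$. If $x$ has $i=sT$ ones, every token $u_t^1$ has the same projection onto the span of $a_2,a_3$, namely

$$
d_i=\frac{(1-s,\ s)}{\sqrt{1+(1-s)^2+s^2}}.
$$

Let $d_i^\perp$ be its rotation by a right angle. Then $1/2\le\|d_i\|\le1$, and $|d_i^\perp\cdot d_{i'}|\ge1/(2T)$ for $i'\ne i$.

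Choose real $z,\kappa$ with $D=\sigma(z+\kappa)-2\sigma(z)+\sigma(z-\kappa)\ne0$. For each $i$, use three neurons with weight vectors

$$
(z+r\kappa)\,d_i/\|d_i\|^2+\Lambda d_i^\perp,\qquad r=-1,0,1,
$$

and combine them with coefficients $(1,-2,1)/D$. The combination equals $1$ at $d_i$. At any other $d_{i'}$, it is a second difference of $\sigma$ with bounded step, at a point of magnitude at least $\Lambda/(2T)-C$. By Assumption 1 it is then $O(T/\Lambda)$.

Take $\Lambda=CT^2$ and add these combinations with signs $(-1)^i$. The sum $Z(x)$ is within $1/2$ of $y$. Choose $U$ so that the branch outputs $(8/\epsilon)Z(x)a_4$, and let $v=a_4$. After normalization, the output is within $\epsilon$ of $y$. Later blocks act as the identity if we set $V=U=0$. ∎

**Proof of Corollary 6.** Part 1 follows from Theorem 3. For part 2, take $k=\lfloor\log_2T\rfloor$. Use the $2^k$ sequences that vanish outside the first $k$ positions, labeled by parity. Then $R=\Omega(\Gamma/\log^3T)$. This is $\Omega(\log T)$ in the first case and $T^{\Omega(1)}$ in the second. Apply Theorem 4. ∎

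### D.4 Extensions

**Proof of Theorem 7.** An average of $B$ independent vectors of norm at most $\rho$ is within $C\rho\sqrt{T/B}$ of its mean, except with probability $e^{-2T}$ (Pinelis, 1994). We apply this at each step, conditionally on the past. Hats denote batch averages. The readout update is

$$
v_{\tau+1}=\big((1-\lambda)I-\hat\Sigma_\tau\big)v_\tau+\hat g_\tau,
$$

and the matrix in this formula has norm at most $1-\lambda$.

Under the hypotheses of part 2, let $A=T^C$ be as in the proof of Theorem 4. While $\|\theta-\theta_0\|\le1/A$, Theorem 2 gives

$$
\|\hat g_\tau\|\le T^{-\omega(1)}+C\sqrt{T/B}\le\varepsilon:=T^{1-5a/2}.
$$

Hence $\|v_\tau\|\le\varepsilon/\lambda\le1/T$, and the hidden gradient of every batch loss has norm at most $2A\varepsilon/\lambda$. The penalty then keeps $\|\theta_{\tau+1}-\theta_0\|\le2A\varepsilon/\lambda^2$. This is at most $1/A$ for large $a$. A union bound over $e^T$ steps proves the lower bound.

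For part 3, the bounds on $\|v_\tau\|$ and on the motion of the features in Appendix D.1 hold for arbitrary batches, and the penalty does not increase them. Each readout step has an additional error of at most $\lambda P+CP\sqrt{T/B}$. Since $P$ is polynomial in $T$, these errors sum to at most $\epsilon/8$ for large $a$. The loss is still at most $\epsilon$. ∎

**Proof of Theorem 8.** Assume that all weight matrices have norm at most $3\sqrt m$. Extend $x(\vartheta)=(\cos\vartheta,\sin\vartheta,1)/\sqrt2$ to the strip $|\operatorname{Im}\vartheta|\le n^{-1/2}$.

Fix $\vartheta$ in this strip, and compare the network at $\vartheta$ and at $\operatorname{Re}\vartheta$. While the arguments of $\sigma$ stay in its strip of analyticity, each layer is $C$-Lipschitz. Hence $\|\operatorname{Im}h^l\|\le C^{l+1}n^{-1/2}\le n^{-1/4}$, provided that $c$ is small. Apply (G5) with $r=C'\sqrt{\log(mn)}=O(n^{1/8})$. It shows that the next arguments of $\sigma$ have imaginary part at most $rn^{-1/4}\le b/2$, which continues the induction.

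For large $C'$, a union bound covers a net of mesh $1/(mn)$ in one period of the strip. The total failure probability is at most $1/n$. Moving away from a net point by one mesh width, and moving $\theta$ by at most $1/n$, changes each argument of $\sigma$ by at most $C^L/n<b/2$. So for $\|\theta-\theta_0\|\le1/n$, the periodic function $\Phi_\theta(x(\vartheta))$ is holomorphic on the strip and bounded by $n$. On real inputs it is also $n$-Lipschitz in $\theta$.

Shifting the contour bounds its Fourier coefficient at frequency $k$ by $ne^{-|k|/\sqrt n}$. The vector $g_\theta$ is the sum of these coefficients over the odd multiples of $n/2$. Thus $\|g_\theta\|\le4ne^{-\sqrt n/2}$. Lemma 15 applies with $A=n$ and $N=e^{\sqrt n/9}$. ∎
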